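# Finite-Length Convergence of a Randomized Global Smoothing Penalty Method under Exact Penalization

Claude

*Autonomous unpublished manuscript*

## Abstract

A smoothing penalty algorithm with a random regularization term is studied for inequality constrained problems in $\mathbb R^n$. Its subproblems are assumed bounded below and are solved globally, up to a tolerance. If an optimal solution exists and the $l_1$ penalty function is exact, then almost surely the whole sequence of iterates converges to an optimal solution, and its expected length is finite. No compactness, convexity or Łojasiewicz-type inequality is used, and exactness can be replaced by any prescribed modulus of continuity of the perturbation function at zero. When the tolerances are matched to such a modulus, the expected length is $O(n\max\{\sigma_0,r\})$. Here $r$ is the initial distance to the solution set and $\sigma_0>0$ is a free parameter. Among methods that read the data to finite accuracy and approach the solution set, the factor $n$ is optimal, randomization is necessary for finite length if $n\ge2$, and convergence cannot be guaranteed from continuity of the perturbation function alone.

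## Keywords

Constrained Optimization, Exact Penalty Function, Smoothing Method, Finite Length, Randomized Algorithm

## 1. Introduction

We study the problem

$$(P)\qquad \min f(x)\quad\text{s.t.}\quad g_j(x)\le 0,\quad j=1,\dots,m,$$

where $f,g_j:\mathbb R^n\to\mathbb R$ are continuously differentiable. For $\delta\ge0$, put

$$\mathcal F_\delta=\{x\mid g_j(x)\le\delta,\ j=1,\dots,m\},\qquad \varphi(\delta)=\inf_{\mathcal F_\delta}f .$$

We assume $\mathcal F_0\neq\emptyset$, write $f^*=\varphi(0)$, and denote the set of optimal solutions by $X^*$. With $t^+=\max\{t,0\}$, the $l_1$ penalty function of Zangwill [1] is

$$F_1(x,\rho)=f(x)+\rho v(x),\qquad v(x)=\sum_{j=1}^m g_j(x)^+ .$$

By *exactness* we mean the following property.

**(E)** $X^*\ne\emptyset$, and $F_1(\cdot,\rho^*)\ge f^*$ on $\mathbb R^n$ for some $\rho^*\ge0$.

Conditions for exactness are given by Han and Mangasarian [2], Dolgopolik [3] and, for unbounded feasible sets, Jiao *et al.* [4].

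Since $F_1$ has kinks, it is often replaced by a smooth approximation; see Pinar and Zenios [5] and Gonzaga and Castillo [6]. Liu [7] minimizes such approximations globally. Assuming that the minima are attained, Theorems 3.1 and 3.2 of [7] state that every limit point of the minimizers is optimal, and that their objective values tend to $f^*$ if $\varphi$ is lower semicontinuous at $0$. The proofs use (E), but no compactness. The role of $\varphi$ in results of this type is also studied by Wang *et al.* [8]. The recent smoothing methods of Xu *et al.* [9] and Zuo *et al.* [10] come with complexity bounds for approximate KKT points.

The theorems of [7] do not assert that the iterates converge. Under all their hypotheses, the iterates may oscillate or have no limit point (Example 4.1). Known convergence results for the iterates mostly rely on further structure. Auslender *et al.* [11] treat linear and convex programs. Attouch *et al.* [12] and Bolte and Pauwels [13] use the Kurdyka–Łojasiewicz inequality, which for descent methods yields finiteness of the *length*

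$$L=\sum_k\|x^{k+1}-x^k\|.$$

For nested convex sets, Bubeck *et al.* [14] obtain length bounds that are nearly optimal in the dimension. Without such structure, a Tikhonov term with a generic center can single out one solution, because nearest points are generically unique (Stechkin [15]). That argument gives no bound on the length.

In this paper we add to the penalty function of [7] a smooth random term, built from a family of functions that does not depend on the problem. The resulting algorithm keeps both conclusions of [7] (Theorem 3.1). Under hypotheses weaker than those used in [7], its whole sequence converges almost surely to an optimal solution and has finite expected length, with an explicit bound (Theorem 3.2). We know of no earlier finite-length theorem for a penalty method with arbitrary continuously differentiable data. As in [7], the subproblems are solved globally, so the result concerns convergence and not running time.

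The tools come from online algorithms. The stability of a minimizer under exponential perturbations is an idea of Kalai and Vempala [16], used with nonconvex minimization oracles by Suggala and Netrapalli [17]. Controlling movement scale by scale is standard for metrical task systems; see Bubeck *et al.* [18]. The harmonic sum in our lower bound goes back to Borodin *et al.* [19]. Here infinitely many scales are combined in smooth subproblems, with a bound that does not depend on the final resolution or on Lipschitz constants.

Section 2 constructs the penalty function and proves the stability estimate. Section 3 gives the algorithm and its convergence. Section 4 contains an example and the lower bounds.

## 2. A Randomized Smooth Penalty Function

Following [7], let

$$P_{\rho\varepsilon}(t)=\rho t^++\tfrac12\varepsilon e^{-\rho|t|/\varepsilon},\qquad F(x,\rho,\varepsilon)=f(x)+\sum_{j=1}^mP_{\rho\varepsilon}(g_j(x)).$$

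The function $P_{\rho\varepsilon}$ is twice continuously differentiable and $\rho$-Lipschitz, and

$$0\le F(x,\rho,\varepsilon)-F_1(x,\rho)\le\tfrac12m\varepsilon. \tag{1}$$

We now construct the random term. For $k\ge1$, put $s_k=2^{-k}/\sqrt n$, and let $\mathcal Q_k$ be the partition of $\mathbb R^n$ into the cubes $s_k(z+[0,1)^n)$, $z\in\mathbb Z^n$. These cubes have Euclidean diameter $2^{-k}$. For $Q\in\mathcal Q_k$, let $c_Q$ be its center, and for $\ell\le k$ let $Q[\ell]$ be the cube of $\mathcal Q_\ell$ containing it. Define

$$w_\ell=\frac1{\ell(1+\log_2\ell)^2}\quad\text{if }\ell\in\{1,2,4,8,\dots\},\qquad w_\ell=0\quad\text{otherwise}.$$

Thus $w_1=1$ and $\sum_\ell\ell w_\ell<2$.

Attach to the cubes of all the partitions independent exponential random variables $\xi_Q$ of mean $1$. For $Q\in\mathcal Q_k$, set

$$\beta_Q=n(3k+\|c_Q\|),\qquad t_Q=\sum_{\ell=1}^kw_\ell\big(2\beta_{Q[\ell]}-\xi_{Q[\ell]}\big). \tag{2}$$

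Fix a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$ that equals $1$ on $[-1,1]^n$ and vanishes outside $(-\frac32,\frac32)^n$. For $Q\in\mathcal Q_k$, put $\chi_Q(x)=\chi((x-c_Q)/s_k)$. With $\theta_k=2^{-k}/(2n)$, define

$$R_k(x)=-\theta_k\ln\sum_{Q\in\mathcal Q_k}\chi_Q(x)\,e^{-t_Q/\theta_k}. \tag{3}$$

Our penalty function is $F$ plus a small multiple of a rescaled $R_k$. For the analysis, write

$$\psi_Q=-\theta_k\ln\chi_Q\in[0,+\infty],\qquad \hat R_k(x)=\min_{Q\in\mathcal Q_k}\{t_Q+\psi_Q(x)\}.$$

These functions have the following properties.

(I) At each point, the sum in (3) has between $1$ and $3^n$ nonzero terms. Hence $R_k$ is $C^\infty$, and $\hat R_k-2^{-k}\le R_k\le\hat R_k$.

(II) If $Q\in\mathcal Q_k$ and $\chi_Q(x)>0$, then $\|x-c_Q\|\le\frac32\,2^{-k}$.

(III) If $Q'\in\mathcal Q_{k+1}$ lies in $Q\in\mathcal Q_k$, then $\psi_Q\le\psi_{Q'}$. Indeed, $\chi_{Q'}(x)>0$ implies $\|x-c_Q\|_\infty\le\frac34s_k+\frac14s_k$, so $\chi_Q(x)=1$.

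Let $\Xi_\ell=\sup_{Q\in\mathcal Q_\ell}(\xi_Q-\beta_Q)^+$ and $\Xi=\sup_\ell\Xi_\ell$.

**Lemma 2.1** *We have $\mathbb E\,\Xi\le1$ and $\mathbb E\,\Xi^2\le2$. For all $k$ and $x$,*

$$n\|x\|-2\Xi\le R_k(x)\le\hat R_k(x)\le n(16+4\|x\|). \tag{4}$$

*Proof* Since $n\|c_Q\|\ge\sqrt n\|c_Q\|_1$,

$$\sum_{Q\in\mathcal Q_\ell}e^{-n\|c_Q\|}\le\Big(\sum_{j\in\mathbb Z}e^{-2^{-\ell}|j+1/2|}\Big)^n=\big(\sinh 2^{-\ell-1}\big)^{-n}\le4^{n\ell}.$$

Summing over all cubes gives $\sum_Qe^{-\beta_Q}\le\sum_{\ell\ge1}(4e^{-3})^{n\ell}\le1$. By the union bound, $\mathbb P(\Xi>u)\le e^{-u}$ for $u\ge0$. This proves the moment bounds.

If $\chi_Q(x)>0$, then $\|x-c_{Q[1]}\|\le1$ by (II). Therefore

$$t_Q\ge\sum_{\ell\le k}w_\ell(\beta_{Q[\ell]}-\Xi)\ge\beta_{Q[1]}-2\Xi\ge n(\|x\|+2)-2\Xi. \tag{5}$$

Together with (I), this gives the first two inequalities in (4). For the last one, take the cube $Q\in\mathcal Q_k$ containing $x$. Then $\psi_Q(x)=0$ and $t_Q\le2n\sum_\ell w_\ell(3\ell+\|x\|+1)\le n(16+4\|x\|)$. ∎

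The next lemma is a weighted form of the perturbed leader argument of [16].

**Lemma 2.2** *Let $\xi_i$, $i\in\mathbb N$, be independent exponential variables of mean $1$. Let $w>0$, $\zeta\ge0$ and $a_i\le a_i'$ be real numbers such that $a_i-w\xi_i\to+\infty$ almost surely. Put*

$$V=\min_i(a_i-w\xi_i),\qquad V'=\min_i(a_i'-w\xi_i).$$

*Let $\mathcal E$ be the event that there are $i\ne j$ with $a_i-w\xi_i\le V+\zeta$ and $a_j'-w\xi_j\le V'+\zeta$. If $Y\ge0$ is an integrable function of $(\xi_i)$ that is nondecreasing in each variable, then*

$$\mathbb E[Y\mathbf 1_{\mathcal E}]\le w^{-1}\,\mathbb E[Y(\zeta+V'-V)].$$

*Proof* Almost surely, $V$ is attained at exactly one index. Fix $i$, and put $U=\min_{j\ne i}(a_j-w\xi_j)$ and $\Delta=a_i'-a_i$. Condition on $(\xi_j)_{j\ne i}$ and on the event that $i$ is the minimizing index, that is, $w\xi_i>a_i-U$. By lack of memory,

$$T=\xi_i-(a_i-U)^+/w$$

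is then exponential of mean $1$, and $U-V\ge wT$.

We have $\min\{V+\Delta,U\}\le V'\le V+\Delta$. In particular,

$$V'-V\ge\min\{\Delta,wT\}.$$

If $wT>\Delta+\zeta$, then every $j\ne i$ satisfies $a_j'-w\xi_j\ge a_j-w\xi_j\ge U>V'+\zeta\ge V+\zeta$, so $\mathcal E$ does not occur. Consequently,

$$\frac{\zeta+V'-V}{w}-\mathbf 1_{\mathcal E}\ \ge\ G(T):=\frac{\zeta+\min\{\Delta,wT\}}{w}-\mathbf 1_{\{wT\le\Delta+\zeta\}}.$$

The function $G$ is bounded and nondecreasing. Its conditional mean is

$$\zeta/w-e^{-\Delta/w}\big(1-e^{-\zeta/w}\big)\ge0.$$

Under the conditioning, $Y$ is also a nondecreasing function of $T$. Two nondecreasing functions of one random variable have nonnegative covariance, so the conditional mean of $YG(T)$ is nonnegative. Integrating and summing over $i$ completes the proof. ∎

**Definition 2.1** A point $y$ is an *$\eta$-minimizer* of a function $H$ if $H(y)\le\inf H+\eta$. For a sequence $\{y^k\}$, the *number of $\delta$-fluctuations* $N_\delta$ is the supremum of those $q$ for which there are indices $k_1<k_1'\le k_2<k_2'\le\dots\le k_q<k_q'$ with $\|y^{k_i}-y^{k_i'}\|>\delta$ for every $i$.

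For $0<\delta\le1$, we write

$$\Lambda(\delta)=\log_2(4/\delta)\,\big(\log_2\log_2(4/\delta)\big)^2.$$

The letter $C$ denotes absolute constants. Approximate minimizers are assumed to be chosen measurably. Their choice may otherwise depend on the $\xi_Q$ in any way.

**Theorem 2.1** *Let $K$ be a finite or infinite interval of positive integers. For $k\in K$, let $H_k:\mathbb R^n\to[0,\infty)$ and $\eta_k\ge0$ be nonrandom, with $H_k$ pointwise nondecreasing in $k$. Suppose that a number $B\ge n$ satisfies*

$$\sum_{k\in K}\eta_k\le B,\qquad \inf_{\|z\|\le1}H_k(z)\le B\quad(k\in K).$$

*Let $y^k$ be an $\eta_k$-minimizer of $H_k+R_k$, and put $W=22B+2\Xi$. Then*

$$H_k(y^k)+n\|y^k\|\le W, \tag{6}$$

*and the sequence $\{y^k\}_{k\in K}$ satisfies*

$$\mathbb E L\le CB^2/n,\qquad \mathbb EN_\delta\le CB\Lambda(\delta)\quad(0<\delta\le1).$$

*Proof* We first pass from points to cubes. For $Q\in\mathcal Q_k$, define the nonrandom number

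$$h_Q=\inf_x\{H_k(x)+\psi_Q(x)\}\in[0,\infty).$$

By (III) and the monotonicity of $H_k$, we have $h_Q\le h_{Q'}$ whenever $Q'\in\mathcal Q_{k+1}$ lies in $Q$. Put

$$V_k=\inf_{Q\in\mathcal Q_k}(h_Q+t_Q)=\inf(H_k+\hat R_k).$$

By (4), $-2\Xi\le V_k\le21B$. Also $H_k(y^k)+R_k(y^k)\le V_k+\eta_k\le22B$, and (6) follows from (4).

Choose a cube $Q_k\in\mathcal Q_k$ attaining the minimum in $\hat R_k(y^k)$, and put $\zeta_k=\eta_k+2^{-k}$. By (I) and (II),

$$h_{Q_k}+t_{Q_k}\le V_k+\zeta_k,\qquad \|y^k-c_{Q_k}\|\le\tfrac32\,2^{-k}. \tag{7}$$

Next we count the changes of cube at one scale. Fix $\ell\in\{1,2,4,\dots\}$, and let $k\ge\ell$ with $k,k+1\in K$. For $D\in\mathcal Q_\ell$, set

$$a_D=w_\ell\xi_D+\min\{h_Q+t_Q\mid Q\in\mathcal Q_k,\ Q\subset D\},$$

$$a_D'=w_\ell\xi_D+w_{k+1}\Xi_{k+1}+\min\{h_Q+t_Q\mid Q\in\mathcal Q_{k+1},\ Q\subset D\}.$$

By (2), the variable $\xi_D$ cancels in both expressions. So $a_D$ and $a_D'$ do not depend on the variables attached to $\mathcal Q_\ell$. If $Q'\in\mathcal Q_{k+1}$ lies in $Q\in\mathcal Q_k$, then $t_{Q'}\ge t_Q-w_{k+1}\Xi_{k+1}$. Hence $a_D\le a_D'$. By (5), almost surely only finitely many of the numbers $a_D-w_\ell\xi_D$ lie below any given level.

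We may therefore condition on the variables of all the other partitions and apply Lemma 2.2, with

$$w=w_\ell,\qquad V=V_k,\qquad V'=V_{k+1}+w_{k+1}\Xi_{k+1},\qquad \zeta=\zeta_k+\zeta_{k+1}.$$

By (7), the event $Q_k[\ell]\ne Q_{k+1}[\ell]$ is contained in $\mathcal E$. Both $Y=1$ and $Y=W$ are admissible, and we get

$$\mathbb E\big[Y\mathbf 1_{\{Q_k[\ell]\ne Q_{k+1}[\ell]\}}\big]\le w_\ell^{-1}\,\mathbb E\big[Y(\zeta_k+\zeta_{k+1}+V_{k+1}-V_k+w_{k+1}\Xi_{k+1})\big].$$

The expression in parentheses is nonnegative. Since the $V_k$ telescope, its sum over $k$ is at most

$$2(B+1)+(21B+2\Xi)+2\Xi\le2W.$$

Let $M_\ell$ be the number of $k\ge\ell$ with $k,k+1\in K$ and $Q_k[\ell]\ne Q_{k+1}[\ell]$. Lemma 2.1 gives

$$\mathbb EM_\ell\le\frac{2\,\mathbb EW}{w_\ell}\le\frac{CB}{w_\ell},\qquad \mathbb E[WM_\ell]\le\frac{2\,\mathbb EW^2}{w_\ell}\le\frac{CB^2}{w_\ell}. \tag{8}$$

We now bound the fluctuations. Given $0<\delta\le1$, let $\ell$ be the least power of two with $\ell\ge\log_2(4/\delta)$. If $k,k'\ge\ell$ and $Q_k[\ell]=Q_{k'}[\ell]$, then (7) gives $\|y^k-y^{k'}\|\le4\cdot2^{-\ell}\le\delta$. So each fluctuation that starts at an index $k\ge\ell$ contains a change counted by $M_\ell$. Thus

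$$N_\delta\le\ell+M_\ell.$$

Since $\ell\le1/w_\ell\le18\Lambda(\delta)$, the bound on $\mathbb EN_\delta$ follows from (8).

Finally, by (6), no step is longer than $2W/n$. Using $N_1\le2+M_2$, we obtain

$$L=\int_0^{2W/n}\#\{k:\|y^{k+1}-y^k\|>\delta\}\,d\delta\le\int_0^1N_\delta\,d\delta+\frac{2W}{n}(2+M_2).$$

The function $\Lambda$ is integrable on $(0,1]$. Hence (8) and $B\ge n$ give $\mathbb EL\le CB^2/n$. ∎

## 3. The Randomized Smoothed Penalty Algorithm

Theorem 2.1 requires nonrandom functions $H_k$. For this reason, the parameters are updated from subproblems that do not contain the random term.

**Algorithm 3.1**

*Step 1.* Choose $x^0$, $\rho_0>0$, $\sigma_0>0$, and positive nonincreasing sequences $\varepsilon_k\to0$ and $\alpha_k\to0$. Set $k=1$.

*Step 2.* Start with $\rho=\rho_{k-1}$. Find an $\varepsilon_k$-minimizer $u$ of $F(\cdot,\rho,\varepsilon_k)$. Accept $\rho$ if $u\in\mathcal F_{\varepsilon_k/2}$, and reject it if $u\notin\mathcal F_{\varepsilon_k}$. After a rejection, double $\rho$ and repeat. Call the accepted value $\rho_k$, and put $\Phi_k=F(\cdot,2\rho_k,\varepsilon_k)$.

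*Step 3.* Start with $\sigma=\sigma_{k-1}$, and let

$$\Gamma_k(\sigma)=\min_{\|x-x^0\|\le\sigma}\Phi_k(x)-\inf\Phi_k.$$

Accept $\sigma$ if $\Gamma_k(\sigma)\le\alpha_k$, and reject it if $\Gamma_k(\sigma)>2\alpha_k$. After a rejection, double $\sigma$ and repeat. Call the accepted value $\sigma_k$.

*Step 4.* Let $x^k$ be any $\varepsilon_k$-minimizer of

$$\Phi_k(x)+\alpha_kR_k\big((x-x^0)/\sigma_k\big). \tag{9}$$

Increase $k$ by one and return to Step 2.

In Steps 2 and 3, either decision is allowed between the two thresholds. All choices in these two steps are made deterministically, without using the $\xi_Q$ or the iterates $x^1,x^2,\dots$. Thus $\rho_k$ and $\sigma_k$ are nonrandom. The function (9) is as smooth as $F$.

Our first assumption is the following.

**(B1)** $F_1(\cdot,\rho_0)$ is bounded below.

By (1), this follows from the attainment assumption (A1) of [7] for the same initial penalty parameter. Under (B1), $\varphi$ is finite, and we put

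$$\omega(\delta)=f^*-\varphi(\delta)\ge0,\qquad \gamma_k=\omega(\varepsilon_k)+(1+\tfrac m2)\varepsilon_k.$$

**Lemma 3.1** *Under (B1), Algorithm 3.1 is almost surely well defined, and*

$$F_1(x,\rho_k)\ge f^*-\gamma_k\quad\text{for all }x. \tag{10}$$

*If (E) also holds, then $\rho_k\le\max\{\rho_0,2(\rho^*+m+2)\}$, so $\rho_k$ is eventually constant.*

*Proof* By (1), the point $u$ of Step 2 satisfies $F_1(u,\rho)\le f^*+(1+\frac m2)\varepsilon_k$. Hence, for $\rho'\le\rho$,

$$(\rho-\rho')v(u)\le f^*-\inf F_1(\cdot,\rho')+(1+\tfrac m2)\varepsilon_k.$$

Taking $\rho'=\rho_0$ shows that Step 2 terminates. Under (E), taking $\rho'=\rho^*$ shows that every $\rho\ge\rho^*+m+2$ is accepted. This gives the bound on $\rho_k$.

At acceptance, $u\in\mathcal F_{\varepsilon_k}$. So for every $x$,

$$F_1(x,\rho_k)\ge F(u,\rho_k,\varepsilon_k)-(1+\tfrac m2)\varepsilon_k\ge\varphi(\varepsilon_k)-(1+\tfrac m2)\varepsilon_k,$$

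which is (10). Since $\Phi_k$ is bounded below, $\Gamma_k(\sigma)\to0$ as $\sigma\to\infty$, and Step 3 terminates. By (4), the function (9) is coercive when $\Xi<\infty$. ∎

We first check that the random term preserves the conclusions of [7].

**Theorem 3.1** *Suppose that (B1) holds. Then almost surely $v(x^k)\to0$, and every limit point of $\{x^k\}$ is optimal for $(P)$. If $\varphi$ is lower semicontinuous at $0$, then also $f(x^k)\to f^*$ almost surely.*

*Proof* Assume $\Xi<\infty$. By (1), (4) and $\sigma_k\ge\sigma_0$, for each fixed $z$,

$$F_1(x^k,2\rho_k)\le F_1(z,2\rho_k)+o(1). \tag{11}$$

Taking feasible points $z$ gives $\limsup f(x^k)\le f^*$. With (B1), it also shows that $(2\rho_k-\rho_0)v(x^k)$ is bounded. So $v(x^k)\to0$ if $\rho_k\to\infty$.

Otherwise, $\rho_k$ eventually equals a constant $\bar\rho$. For each $\delta>0$, we have $\inf F_1(\cdot,2\bar\rho)\le\varphi(\delta)+2m\bar\rho\delta$. By (11) and (10),

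$$\limsup F_1(x^k,2\bar\rho)\le\lim_{\delta\downarrow0}\varphi(\delta)\le\liminf F_1(x^k,\bar\rho).$$

Subtracting gives $v(x^k)\to0$ again. Hence limit points are optimal. The last assertion follows from $f(x^k)\ge\varphi(v(x^k))$. ∎

The main theorem needs a quantitative form of lower semicontinuity.

**(B2)** $X^*\ne\emptyset$, and

$$S:=\sum_{k\ge1}\eta_k<\infty,\qquad\text{where }\ \eta_k=\frac{\omega(\varepsilon_k)+(m+2)\varepsilon_k}{\alpha_k}.$$

**Remark 3.1** Under (E), we have $\omega(\delta)\le m\rho^*\delta$. Thus (B2) holds whenever $\sum\varepsilon_k/\alpha_k<\infty$, for example if $\varepsilon_k=2^{-k}$ and $\alpha_k=\varepsilon_k^{p}$ with $0<p<1$. No knowledge of $\rho^*$ is needed.

Exactness is not necessary. If $X^*\ne\emptyset$, the choice $\varepsilon_k=2^{-k^2}$, $\alpha_k=2^{-k}$ gives (B2) whenever $\varphi$ is Hölder continuous at $0$, with any exponent. More generally, let $\bar\omega(\delta)\to0$ as $\delta\downarrow0$ be any prescribed modulus. Take $\alpha_k=2^{-k}$ and choose $\varepsilon_k$ with $\bar\omega(\varepsilon_k)+(m+2)\varepsilon_k\le4^{-k}$. Then $S<\infty$ if $\omega=O(\bar\omega)$, and $S\le1$ if $\omega\le\bar\omega$.

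**Theorem 3.2** *Suppose that (B1) and (B2) hold. Put $r=\operatorname{dist}(x^0,X^*)$, $B=n+S+2$ and $W=22B+2\Xi$. Then $\sigma_k$ eventually equals a nonrandom number $\bar\sigma=2^{J-1}\sigma_0$, and the sequence $\{x^k\}_{k\ge0}$ has the following properties.*

*(i) Almost surely, the whole sequence converges to an optimal solution of $(P)$, and*

$$|f(x^k)-f^*|+\rho_kv(x^k)\le5W\alpha_k\qquad(k\ge1).$$

*(ii) Its length and its fluctuations satisfy*

$$\mathbb EL\le C\bar\sigma B^2/n,\qquad \mathbb EN_\delta\le CJB\,\Lambda(\delta/\bar\sigma)\quad(0<\delta\le\bar\sigma).$$

*(iii) If $S\le1$, then $\bar\sigma\le\max\{\sigma_0,2r\}$, with $\bar\sigma=\sigma_0$ when $\sigma_0\ge r$, and*

$$\mathbb E\sum_{k\ge0}\|x^{k+1}-x^k\|\le Cn\max\{\sigma_0,r\}.$$

*Proof* Define

$$H_k(x)=\alpha_k^{-1}\big(F_1(x,2\rho_k)-f^*\big)^+.$$

These functions are nonrandom, nonnegative and nondecreasing in $k$, and they vanish on $X^*$. By (1) and (10),

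$$\alpha_kH_k-\gamma_k\le\Phi_k-f^*\le\alpha_kH_k+\tfrac12m\varepsilon_k.$$

So the values of $\Phi_k/\alpha_k-H_k$ lie in an interval of length $\eta_k-\varepsilon_k/\alpha_k$. It follows that $x^k$ is an $\eta_k$-minimizer of $H_k(x)+R_k((x-x^0)/\sigma_k)$. Since $\inf H_k=0$, it also follows that

$$\Big|\alpha_k^{-1}\Gamma_k(\sigma)-\min_{\|x-x^0\|\le\sigma}H_k(x)\Big|\le\eta_k. \tag{12}$$

By (12), Step 3 accepts every $\sigma\ge r$ whenever $\eta_k\le1$. This is the case for all large $k$, so $\sigma_k$ is eventually constant. If $S\le1$, it is the case for all $k$, which gives the assertions on $\bar\sigma$ in (iii). For the accepted radius, (12) gives

$$\min_{\|x-x^0\|\le\sigma_k}H_k(x)\le2+\eta_k\le B.$$

Split the positive integers into at most $J$ intervals, on each of which $\sigma_k$ has a constant value $\sigma$. On such an interval, Theorem 2.1 applies to the functions $y\mapsto H_k(x^0+\sigma y)$ and the points $y^k=(x^k-x^0)/\sigma$. In particular,

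$$H_k(x^k)\le W,\qquad \|x^k-x^0\|\le\sigma_kW/n. \tag{13}$$

The steps inside this interval have expected total length at most $C\sigma B^2/n$. By (13), the step entering it has length at most $2\sigma W/n$. The values of $\sigma$ sum to at most $2\bar\sigma$. This proves the bound on $\mathbb EL$ in (ii). If $S\le1$, then $B\le4n$, and (iii) follows.

In any family of $\delta$-fluctuations, at most $J$ are not contained in a single interval. Each of the others is a $(\delta/\bar\sigma)$-fluctuation of the corresponding sequence $\{y^k\}$. Theorem 2.1 now gives the bound on $\mathbb EN_\delta$.

It remains to prove (i). By (13), (10) and $\gamma_k\le\alpha_k\eta_k\le\alpha_kW$,

$$f(x^k)+2\rho_kv(x^k)\le f^*+\alpha_kW,\qquad f(x^k)+\rho_kv(x^k)\ge f^*-\alpha_kW.$$

Hence $\rho_kv(x^k)\le2\alpha_kW$ and $|f(x^k)-f^*|\le3\alpha_kW$. By (ii), the length is finite almost surely, so $\{x^k\}$ converges. By continuity, its limit is feasible and has value $f^*$. ∎

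**Remark 3.2** By Lemma 3.1 and Remark 3.1, the hypotheses used in [7] give an eventually constant penalty parameter together with conclusions (i) and (ii), provided $\sum\varepsilon_k/\alpha_k<\infty$. The price is the random term, and an accuracy of order $\alpha_k$ instead of $\varepsilon_k$. The proofs use the kernel only through (1), so they apply to every smoothing that satisfies (1).

## 4. Computational Aspects and Lower Bounds

A value of $R_k$ involves finitely many random variables, which can be drawn when first needed. However, the sum (3) may have $3^n$ terms, and the subproblems are nonconvex. We make no claim of practical efficiency. In this section we examine which features of Theorem 3.2 are unavoidable.

We begin by showing that Algorithm 3.1 of [7] has to be modified. That algorithm takes an exact minimizer of $F(\cdot,\rho_k,\varepsilon_k)$, halves $\varepsilon_k$, and doubles $\rho_k$ only if the minimizer lies outside $\mathcal F_{\varepsilon_k}$.

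*Example 4.1* Let $\{a_k\}$ be any real sequence. Take $\rho_1=4$, $\varepsilon_k=2^{1-k}$ and $\mu_k=-\frac14\varepsilon_k\ln2$. Choose $C^\infty$ functions $b_k\ge0$ with disjoint compact supports in $(-\infty,0)$ and with $b_k(\mu_k)>0$. Take them so small that the objective of

$$\min\ -x_1+\sum_{i\ge1}b_i(x_1)(x_2-a_i)^2\quad\text{s.t.}\quad x_1\le0$$

is $C^\infty$. For each $x_1$, the sum vanishes at some $x_2$. Therefore $\varphi(\delta)=-\delta$, and $F(\cdot,\rho,\varepsilon)$ attains its minimum for all $\rho\ge4$ and $\varepsilon>0$. For $\rho>1$, the minimizers of $F_1(\cdot,\rho)$ are exactly the optimal solutions. So all the hypotheses of [7] hold.

The strictly convex function $-t+P_{4,\varepsilon_k}(t)$ is minimized at $t=\mu_k$. Hence the unique minimizer of $F(\cdot,4,\varepsilon_k)$ is the feasible point $(\mu_k,a_k)$, and these points are the iterates. For $a_k=(-1)^k$ they oscillate, and for $a_k=k$ they have no limit point.

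We now turn to arbitrary methods, on problems with $C^\infty$ data. For a $C^\infty$ function $h$, put

$$[h]=\sum_{p\ge0}2^{-p}\min\Big\{1,\sup_x\|D^ph(x)\|\Big\}.$$

This quantity is subadditive. If $h$ has compact support, then $[th]\to0$ as $t\to0$.

**Definition 4.1** An *oracle* for $(P)$ assigns to each $\tau>0$ smooth functions $\tilde f,\tilde g_j$ with $[\tilde f-f]\le\tau$ and $[\tilde g_j-g_j]\le\tau$. At step $k$, a *finite-accuracy method* chooses $\tau_k>0$, receives these functions in full, and outputs a point $x^k$. Its choices may depend in any way on the answers received and, measurably, on a random seed. It is *consistent* on a class of problems if $\operatorname{dist}(x^k,X^*)\to0$ almost surely for every problem in the class and every oracle.

Such a method can minimize $F$, or (9), globally to any positive tolerance, and it can carry out the tests in Steps 2 and 3. So Algorithm 3.1 can be run as a finite-accuracy method. During the inner loops it repeats its last output, which changes neither $L$ nor $N_\delta$. Methods that rely on exact information are not covered by the results below.

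The proofs share one construction. A *chain* is a sequence of problems $\Pi_0,\Pi_1,\dots$ together with positive numbers $c_1,c_2,\dots$ satisfying $c_{j+1}\le c_j/2$. The problem $\Pi_j$ arises from $\Pi_{j-1}$ by adding to one data function a compactly supported $C^\infty$ function $b\ge0$ with $[b]\le c_j$. An infinite chain has a limit $\Pi_\infty$ with $C^\infty$ data.

For $j\le\infty$, give $\Pi_j$ the oracle that answers $\tau$ with $\Pi_i$, where $i$ is the number of indices $1\le l\le j$ with $2c_l>\tau$. This is a valid oracle, since for $i<j$ the error is at most $2c_{i+1}\le\tau$. The oracles of $\Pi_j$ and of all later problems agree for $\tau\ge2c_{j+1}$. This gives the following property.

**(∗)** *If the run on $\Pi_j$ has $\tau_1,\dots,\tau_k\ge2c_{j+1}$, then its first $k$ steps coincide with those of the run, with the same seed, on every later problem of the chain, including $\Pi_\infty$.*

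Let $\mathcal P_n$ be the class of $C^\infty$ problems with the single constraint $\|x\|^2-1\le0$, with $f\ge0$ on $\mathbb R^n$, and with $f^*=0$. These problems satisfy (B1) and (E), and $\omega\equiv0$. Take $x^0=0$, $\sigma_0=1$, $\alpha_k=2^{-k}$ and $\varepsilon_k=4^{-k}/3$. Then $S=1$, and Theorem 3.2 gives, throughout $\mathcal P_n$,

$$\mathbb EL\le Cn,\qquad \mathbb EN_\delta\le Cn\Lambda(\delta)\quad(0<\delta\le1). \tag{14}$$

**Theorem 4.1** *Consider a finite-accuracy method that is consistent on $\mathcal P_n$.*

*(i) For each $0<\delta<\frac14$, there are a problem in $\mathcal P_n$ and an oracle for which*

$$\mathbb EN_\delta\ge n\ln\frac1{4\delta}-1.$$

*In particular, there are a problem in $\mathcal P_n$ and an oracle for which $\mathbb EL\ge n/30$.*

*(ii) If the method is deterministic and $n\ge2$, there are a problem in $\mathcal P_n$ and an oracle for which $L=\infty$.*

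*Proof* (i) Let $Z$ be a maximal subset of the closed unit ball with pairwise distances at least $4\delta$. Comparing volumes gives $q:=|Z|\ge(4\delta)^{-n}$. Fix $0<\kappa<1$.

For every ordering $\pi=(z_1,\dots,z_q)$ of $Z$, we build a chain $\Pi_0^\pi,\dots,\Pi_{q-1}^\pi$ in $\mathcal P_n$. The first objective is $\prod_{z\in Z}\|x-z\|^2$. The function added to the objective at stage $j$ is positive at $z_j$, vanishes on the rest of $Z$, and depends only on $z_j$ and $c_j$. Thus the solution set of $\Pi_j^\pi$ is $\{z_{j+1},\dots,z_q\}$.

The numbers $c_j$, and times $k_0<k_1<\cdots$, are chosen inductively and are common to all orderings. Once $c_1,\dots,c_j$ are fixed, there are finitely many problems $\Pi_j^\pi$. By consistency, we can choose $k_j$, and then $c_{j+1}$, so that for each $\pi$ the run on $\Pi_j^\pi$ satisfies

$$\operatorname{dist}\big(x^{k_j},\{z_{j+1},\dots,z_q\}\big)<\delta,\qquad \tau_1,\dots,\tau_{k_j}\ge2c_{j+1} \tag{15}$$

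with probability at least $1-\kappa$. In this run, let $p_j$ be the solution nearest to $x^{k_j}$, with ties broken by a fixed order on $Z$.

Now take $\pi$ uniformly at random, independently of the seed. The point $p_j$ depends only on the seed and on $z_1,\dots,z_j$. So $\mathbb P(p_j=z_{j+1})=1/(q-j)$. The number $A$ of indices $0\le j\le q-2$ with $p_j=z_{j+1}$ therefore satisfies

$$\mathbb EA=\sum_{i=2}^q\frac1i>\ln q-1.$$

With probability at least $1-q\kappa$, (15) holds for all $j$. In that case, by (∗), the run on $\Pi_{q-1}^\pi$ has $\|x^{k_j}-p_j\|<\delta$ for all $j$. If $p_j=z_{j+1}$, then $p_{j+1}\ne p_j$, so $\|x^{k_{j+1}}-x^{k_j}\|>2\delta$. Thus $N_\delta\ge A$ on this event.

Since $A\le q$, we get $\mathbb EN_\delta\ge\mathbb EA-q^2\kappa\ge\ln q-1$ for small $\kappa$. Some fixed ordering attains this bound. For the length, take $\delta=1/(4e^2)$ and use $L\ge\delta N_\delta$.

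(ii) Put $d_j=1/(2j+2)$ for $j\ge0$, and let $\Pi_0$ have the objective $0$. Given $\Pi_j\in\mathcal P_n$, consistency provides a time $k_j$, later than those already chosen, and a solution $p_j$ of $\Pi_j$ with $\|x^{k_j}-p_j\|\le d_j/4$. Choose $c_{j+1}$ so small that $\tau_1,\dots,\tau_{k_j}\ge2c_{j+1}$. Form $\Pi_{j+1}$ by adding to the objective a function that is positive exactly on the open ball of radius $d_j$ about $p_j$.

Since $n\ge2$, we have $\sum_jd_j^n<1$, so these balls do not cover the unit ball. Hence all the $\Pi_j$ and $\Pi_\infty$ belong to $\mathcal P_n$. By construction, $\|p_{j+1}-p_j\|\ge d_j$. By (∗), the run on $\Pi_\infty$ satisfies $\|x^{k_{j+1}}-x^{k_j}\|\ge d_j/2$ for all $j$. As $\sum_jd_j=\infty$, its length is infinite. ∎

Thus the length bound in (14) is optimal up to an absolute constant. For small $\delta$, the fluctuation bound is optimal up to a factor of order $(\log\log(1/\delta))^2$.

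Our last result shows that the summability in (B2) cannot be replaced by lower semicontinuity of $\varphi$. Let $\mathcal S$ be the class of $C^\infty$ problems with $n=m=1$, $f(x)=x^2$, and a nonempty compact feasible set. Since $f$ is coercive, each of them has an optimal solution, satisfies (B1), and has $\varphi$ continuous at $0$.

**Theorem 4.2** *Every finite-accuracy method that is consistent on $\mathcal S$ diverges almost surely for some problem in $\mathcal S$ and some oracle. Hence no finite-accuracy method converges almost surely to an optimal solution for all problems in $\mathcal S$ and all oracles.*

*Proof* Put $z_j=(-1)^j(2-2^{-j})$ for $j\ge0$. Let the constraint function of $\Pi_0$ be a nonnegative $C^\infty$ function whose zero set is the compact set $Z=\{-2,2,z_0,z_1,\dots\}$. Form $\Pi_{j+1}$ by adding to the constraint a function that is positive at the isolated point $z_j$ and vanishes on the rest of $Z$. Then $z_j$ is the unique solution of $\Pi_j$, and the feasible set of $\Pi_\infty$ is $\{-2,2\}$. All these problems lie in $\mathcal S$.

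By consistency, we can choose increasing times $k_j$ and numbers $c_{j+1}$ inductively so that, with probability at least $1-2^{-j}$, the run on $\Pi_j$ has $|x^{k_j}-z_j|<\frac12$ and $\tau_1,\dots,\tau_{k_j}\ge2c_{j+1}$. By (∗) and the Borel–Cantelli lemma, the run on $\Pi_\infty$ almost surely has $(-1)^jx^{k_j}>\frac12$ for all large $j$. So it diverges.

A method that always converged almost surely to an optimal solution would be consistent. This gives the second assertion. ∎
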